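# Memory lower bounds for pathwise score formulas of linear random systems with small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni's divergence-kernel formula samples the score of an $M$-dimensional random system by carrying one covector forward along a path. For noise of size $\sigma$, its second moment can grow like $\sigma^{-2}$ while the score stays bounded. We determine how much memory is needed to remove this loss. We work on a class of time-dependent linear systems with additive Gaussian noise, bounded Jacobians and bounded terminal covariance. A formula must be valid on the whole class, and is measured by the worst ratio $R$ of its second moment to the Fisher information. For large $M$ we prove: (1) every forward formula carrying at most $cM^2$ bits has $R\ge c\sigma^{-2}$, so the divergence-kernel formula is optimal among them up to a constant; (2) every formula carrying $m$ bits through $p\le cM$ forward or backward sweeps has $R\ge M^{-C}2^{-Cp^2m/M^2}\sigma^{-2+Cp/M}$. Hence, for fixed $p$ and $\sigma$ below a fixed power of $1/M$, reaching $R\le2$ takes $\Theta(M^2\log(1/\sigma))$ bits. Both lower bounds also hold for linear SDEs.

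**Keywords.** Score function, divergence-kernel method, memory lower bound, Radon transform.

## 1. Introduction

### 1.1 Main results

This paper proves lower bounds on the second moment of pathwise score formulas. Such a formula computes a covector $\nu$ along one path, with $\mathbb E[\nu\mid x_N]=\nabla\log h_N(x_N)$, where $h_N$ is the density of $x_N$. The divergence-kernel formula of Ni [1] does this by a forward recursion for a single covector. It contains a term of size $1/\sigma$, so it is expensive for contracting systems with small noise. Ni points this out, and suggests that a cure may require mixing in the path-perturbation method [1, Section 5.4]. We ask how much any formula can gain.

The score itself may be large, so we compare $\mathbb E|\nu|^2$ with the Fisher information $\mathcal I:=\mathbb E|\nabla\log h_N(x_N)|^2$, the least second moment of an exact formula. For $0<\sigma\le1$, let $\mathcal S(M,\sigma)$ be the class of systems in $\mathbb R^M$,
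$$
x_{n+1}=A_nx_n+F_n+\sigma b_n,\qquad 0\le n<N,\qquad x_0\sim\mathcal N(0,\sigma^2I),
$$
with independent standard Gaussian $b_n$ and arbitrary vectors $F_n$, such that
$$
A_n=A_n^T,\qquad \tfrac12I\preceq A_n\preceq2I,\qquad \operatorname{Cov}(x_N)\preceq30I,\qquad N\le17\lceil\log_2(M/\sigma)\rceil .
$$
We call a formula *valid* if, on every system in this class, $\nu$ is integrable and
$$
\big\|\mathbb E[\nu\mid x_N]-\nabla\log h_N(x_N)\big\|_{L^2}\le\frac1{4\sigma}.\tag{1}
$$
This includes all exact formulas and leaves room for rounding. The *overhead* of a formula is
$$
R:=\sup_{\mathcal S(M,\sigma)}\frac{\mathbb E|\nu|^2}{\mathcal I}.
$$

A formula sweeps along the path, carrying a register of $m$ bits from step to step. It is *forward* if it makes one sweep, in increasing time. The computation within a step is unrestricted; see Definition 1. Below, $c$ and $C$ are positive absolute constants.

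**Theorem 1** (lower bound for forward formulas). *Let $M\ge C$ and $0<\sigma\le1$. Every valid forward formula with $m\le cM^2$ bits has*
$$R\ge c\,\sigma^{-2}.$$
*More precisely, there is a distribution on $\mathcal S(M,\sigma)$ under which $\mathcal I$ has mean at most $CM$, while $\mathbb E|\nu|^2$ has mean at least $cM\sigma^{-2}$ for every such formula.*

**Theorem 2** (lower bound for many sweeps). *Let $M\ge C$, $0<\sigma\le1$ and $1\le p\le cM$. Every valid formula with $p$ sweeps and $m$ bits has*
$$
R\ge M^{-C}\,2^{-Cp^2m/M^2}\,\sigma^{-2+Cp/M}.
$$

These bounds do not depend on the form of the formula. It may be nonlinear, use auxiliary randomness, or mix the path, divergence and kernel methods. We also prove the following.

- The divergence-kernel formula has $R\le31\sigma^{-2}$ with $O(M\log M)$ bits (Proposition 3). So Theorem 1 is sharp in $\sigma$.
- A forward formula with $O(M^2\log(M/\sigma))$ bits has $R\le2$ (Proposition 3). For fixed $p$ and $\sigma$ below a fixed power of $1/M$, this memory is optimal, including the logarithm (Corollary 8).
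- Carrying $k$ vectors or covectors at logarithmic precision improves the exponent $2$ by only $o(1)$ when $p^2k=o(M)$ (Corollary 8).
- Theorems 1 and 2 also hold in continuous time (Theorem 9).

### 1.2 Literature review

The divergence-kernel formula was derived in [1]. Its sequel [2] allows time-dependent coefficients, and lists low memory as an advantage of forward processes. The Malliavin score formula in [3] instead propagates matrix-valued and tensor-valued variation processes. Scalar or matrix weights that minimize the variance of a mixture of score identities are found in [5, 6], and the survey [4, Section 10.2] lists a theory of variance-optimal Malliavin weights as open. We know of no earlier lower bound that covers all score formulas with a given memory.

The closest lower bound is by Dagan, Kur and Shamir [7]. They show that finding an approximate null vector in one pass takes quadratic memory. Their proof gives one subspace to each half of the stream, and uses the size of the Grassmannian. We borrow both ideas. However, their algorithms must return an accurate vector, whereas a score formula need only be right on average. We therefore need likelihood-ratio bounds for *detecting* a common vector of several subspaces. Over finite fields, the communication complexity of subspace intersection was determined in [8]. Real linear algebra has lower bounds on the number of matrix-vector products [9, 10], but our formulas read whole Jacobians.

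Our proofs use several other known ideas. Computing a second moment from the overlap of two planted vectors is standard for spiked matrix models; see [11] for the negatively spiked case. The product form of transcript probabilities is standard in communication complexity [12]. Controlling a likelihood ratio one round at a time appears in [9]. Theorem 2 hides the answer in the inner product of two conditionally independent vectors. This is a real analogue of the extractor of Chor and Goldreich [13], and Klartag and Regev [14] used the spherical Radon transform in a related way.

### 1.3 Structure of paper

Section 2 defines the formulas and states the facts we cite. Section 3 gives the upper bounds and constructs the hard systems. Section 4 proves Theorem 1, and Section 5 proves Theorem 2. Each proof compares typical systems with planted ones, whose score has size $1/\sigma$ in a hidden direction. A valid formula must be large on the planted systems, and with little memory it cannot tell them from the typical ones. Section 6 treats SDEs and discusses the scope of the results.

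## 2. Notations and assumptions

Throughout, $M$ exceeds an absolute constant. For a fixed system, let $\bar x_n:=x_n-\mathbb Ex_n$, with covariance $\Sigma_n$. Then
$$
\nabla\log h_N(x_N)=-\Sigma_N^{-1}\bar x_N,\qquad \mathcal I=\operatorname{tr}\Sigma_N^{-1}\ge M/30 .
$$
We write $\Pi_U$ for the orthogonal projection onto $U$, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For random variables, $\|X\|_q:=(\mathbb E|X|^q)^{1/q}$, also when $q<1$. This increases with $q$, and Hölder's inequality reads $\|XY\|_{1/(i+j)}\le\|X\|_{1/i}\|Y\|_{1/j}$ for $i,j\ge0$.

**Definition 1.** A *formula with $p$ sweeps and $m$ bits* knows $M,\sigma,N$. It has a random seed, independent of the system and the path, and a register in $\{0,1\}^m$, initially zero. Each sweep visits the steps $0,\dots,N-1$ in increasing or decreasing order, fixed in advance. On visiting step $n$, the formula replaces the register by a measurable function of the seed, the exact data $(A_n,F_n,x_n,b_n)$, and all register values brought to step $n$ so far. The output $\nu$ is a measurable function of the final register and of everything available at step $N-1$.

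Thus storage attached to a time step, as in adjoint methods, is free. Only what moves between steps is counted.

Let $\mu$ be the uniform probability measure on the unit sphere, and $\mu_U$ the one on the unit sphere of a subspace $U$. Drawing $U$ uniformly and then $w\sim\mu_U$ is the same as drawing $w\sim\mu$ and then $U$ uniformly among the subspaces containing $w$. We use three facts.

**(F1)** A coordinate of a uniform unit vector in $\mathbb R^k$, $k\ge3$, has density $c_k(1-t^2)^{(k-3)/2}$. Here $c_k$ increases with $k$, and $c_k\le\sqrt k/2$.

**(F2)** (Concentration, [16, Theorem 5.17].) If $O$ is uniform in $SO(M)$ and $f$ is 1-Lipschitz for $\|\cdot\|_{HS}$, then $\mathbb P(f(O)\ge\mathbb Ef(O)+t)\le e^{-cMt^2}$ for $t>0$.

**(F3)** (Busemann–Straus–Grinberg inequality, in the form [15, (3.19)].) Let $U$ be a uniform $k$-dimensional subspace of $\mathbb R^D$, $0<k<D$. For measurable $f\ge0$,
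$$
\Big\|\int f\,d\mu_U\Big\|_D\le\|f\|_{L^{D/k}(\mu)} .
$$

## 3. Examples

### 3.1 Two formulas

**Proposition 3** (upper bounds). *On $\mathcal S(M,\sigma)$:*

*(a) The divergence-kernel formula with schedule $\alpha\equiv3/4$, rounded to $O(M\log M)$ bits, is a valid forward formula with $R\le31\sigma^{-2}$.*

*(b) There is a valid forward formula with $O(M^2\log(M/\sigma))$ bits and $R\le2$.*

*Remark.* Before rounding, (b) is the divergence-kernel formula with the matrix schedule $\alpha_n=\sigma^2\Sigma_n^{-1}$. So the memory is spent on finding the schedule.

*Proof.* Let $[z]$ be obtained by clipping the entries of $z$ to $[-1/\delta,1/\delta]$ and rounding them to multiples of $\delta$. This takes $O(\log(1/\delta))$ bits per entry, and for $z,z'\in\mathbb R^k$,
$$
|[z']-z|\le|z'-z|+\delta|z|^2+\delta\sqrt k.\tag{2}
$$

(a) The recursion of [1] is
$$
\nu_0=-x_0/\sigma^2,\qquad \nu_{n+1}=\tfrac14A_n^{-1}\nu_n-\tfrac3{4\sigma}b_n .
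$$
By induction, $\mathbb E[\nu_n\bar x_n^T]=-I$ and $\mathbb E|\nu_n|^2\le M/\sigma^2$. The pair $(\nu_N,\bar x_N)$ is centered Gaussian, so $\mathbb E[\nu_N\mid x_N]=-\Sigma_N^{-1}\bar x_N$. Now round $\sigma\nu_n$ at every step, with $\delta=M^{-2}$. Each step at least halves the earlier errors, so (2) bounds the final $L^2$ error in $\sigma\nu_N$ by $CM\delta\le1/4$. Since $\mathcal I\ge M/30$, this proves (a).

(b) Carry $\bar x_{n+1}=A_n\bar x_n+\sigma b_n$ and $\Sigma_{n+1}=A_n\Sigma_nA_n+\sigma^2I$, and output $-\Sigma_N^{-1}\bar x_N$. Rounding errors grow by a factor at most $4^N$, and the error in $\Sigma_N$ is deterministic. The quantities $4^N$, $\|\bar x_n\|_4$, $\|\Sigma_n\|_{HS}$ and $\|\Sigma_N^{-1}\|$ are all at most $(M/\sigma)^C$. By (2), taking $\delta$ to be a large fixed power of $\sigma/M$ makes the $L^2$ error of the output at most $1/4$. Since $\mathcal I\ge1$, we get $R\le(5/4)^2$. ∎

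### 3.2 Systems built from subspaces

Take subspaces $K_1,\dots,K_J\subset\mathbb R^M$, with $J\le4$, and let $P_j:=I-\Pi_{K_j}$. Set
$$
\ell:=\lceil\log_2(M/\sigma)\rceil,\qquad \tau:=\ell+\lceil\log_2(1/\sigma)\rceil\le2\ell .
$$
The system consists of $J$ *blocks* and a *tail*. Block $j$ has $\tau$ steps with $A_n=I-P_j/2$, followed by $\tau$ steps with $A_n=I+P_j$. The tail has $\ell$ steps with $A_n=I/2$.

The Jacobians in a block multiply to the identity. The noise accumulated in block $j$ is
$$
\zeta_j\sim\mathcal N(0,\,v_0\Pi_{K_j}+v_1P_j),\qquad v_0:=2\tau\sigma^2,\quad v_1:=\tfrac53(4^\tau-1)\sigma^2 .
$$
The forcing $F_n$ is zero, except at the last step of block $j$, where it equals $F^{(j)}$. We draw these vectors independently, $F^{(j)}\sim\mathcal N(0,(v_1-v_0)\Pi_{K_j})$, as part of the choice of the system. They ensure that the states between blocks reveal nothing about the subspaces.

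**Lemma 4** (properties of the construction). *For every value of the forcing, the system belongs to $\mathcal S(M,\sigma)$, and*
$$
\Sigma_N=\gamma\sum_jP_j+\varepsilon^2I,\qquad \tfrac12\le\gamma\le7,\qquad \tfrac12\sigma^2\le\varepsilon^2\le2\sigma^2.\tag{3}
$$
*With the forcing random, there is a random element $\omega$, which determines the seed, $x_0$ and the states at the ends of the blocks, such that:*

*(a) The law of $\omega$ does not depend on the subspaces. Given $\omega$ and the subspaces, the data of the $J$ blocks and the tail noise are independent. The law of the data of block $j$ then depends only on $(\omega,K_j)$, and the tail noise is standard Gaussian.*

*(b) For $w\in\bigcap_jK_j$, we have $w\cdot\bar x_N=w\cdot(\xi+\eta)$. Here $\xi$ is a function of $\omega$ with $\mathbb E|\xi|^2\le\sigma^2$, and $\eta\sim\mathcal N(0,vI)$ is a function of the tail noise, with $v\le2\sigma^2$.*

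*Proof.* We have $\bar x_N=2^{-\ell}(x_0+\sum_j\zeta_j)+\eta$, where $\eta$ is the noise accumulated in the tail, and $v=\frac43(1-4^{-\ell})\sigma^2$. So the expression in (3) holds with
$$
\gamma=4^{-\ell}(v_1-v_0),\qquad \varepsilon^2=4^{-\ell}(1+2J\tau)\sigma^2+v .
$$
The bounds follow from $1\le\sigma^24^{\tau-\ell}\le4$ and
$$
M4^{-\ell}(1+2J\tau)\le2^{-\ell}(1+16\ell)\le1.\tag{4}
$$
In particular $\Sigma_N\preceq30I$. Also $N=2J\tau+\ell\le17\ell$.

Take independent auxiliary standard Gaussian vectors $g_j$, and define
$$
\xi_j:=\Pi_{K_j}\zeta_j+P_j\Big(\frac{v_0}{v_1}\zeta_j+\sqrt{v_0-v_0^2/v_1}\;g_j\Big).
$$
Given $K_j$, the pair $(\xi_j,\zeta_j+F^{(j)})$ is centered Gaussian, with covariances $v_0I$ and $v_1I$, and cross-covariance $v_0I$. This law does not depend on $K_j$.

Let $\omega$ consist of the seed, $x_0$ and these $J$ pairs. The increment of the state over block $j$ is $\zeta_j+F^{(j)}$, so $\omega$ determines the states between blocks. Each pair involves only the randomness of its own block, which proves (a). For (b), set $\xi:=2^{-\ell}(x_0+\sum_j\xi_j)$ and use (4). ∎

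## 4. One-sweep results

In this section, $U,U',V$ are subspaces of $\mathbb R^M$ of dimension $d:=\lceil0.45M\rceil$, and $d':=M-d$.

### 4.1 What one message reveals

Let $y$ be a message with at most $2^m$ values, drawn with probability $\kappa(y\mid U)$. For uniform $U$, define
$$
\pi_y:=\mathbb E\,\kappa(y\mid U),\qquad a_y(w):=\frac{\mathbb E[\kappa(y\mid U)\mid w\in U]}{\pi_y},\qquad \Gamma:=\int ww^Ta_y(w)\,\mu_V(dw).
$$
We ignore messages with $\pi_y=0$.

**Lemma 5** (one-message bound). *Let $V$ be uniform and independent of $(U,y)$. If $m\le cM^2$, then $\mathbb E\|\Gamma\|_{HS}^2\le27/M$.*

*Proof.* Draw $w,w'$ independently from $\mu_V$, and let $t:=w\cdot w'$. After averaging over $V$, their joint law is rotation invariant, so it is determined by the law of $t$. By (F1), its density relative to $\mu\otimes\mu$ is at most $(1-t^2)^{-d'/2}$. Moreover, $\pi_ya_y\,d\mu=\mathbb E[\kappa(y\mid U)\,d\mu_U]$. Hence, for independent uniform $U,U'$,
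$$
\mathbb E\|\Gamma\|_{HS}^2\le\sum_y\frac1{\pi_y}\mathbb E\big[\kappa(y\mid U)\,\kappa(y\mid U')\,H(U,U')\big],\tag{5}
$$
where
$$
H(U,U'):=\iint t^2(1-t^2)^{-d'/2}\mu_U(dw)\,\mu_{U'}(dw').
$$
Let $r:=\lfloor M/4\rfloor$. Call $U,U'$ *close* if $\operatorname{tr}(\Pi_U\Pi_{U'})>r$.

First suppose that they are not close. In a suitable orthonormal basis of $U$, we have $|\Pi_{U'}w|^2=\sum_i\lambda_iw_i^2$, with $\lambda\in[0,1]^d$ and $\sum_i\lambda_i\le r$. This polytope has its vertices in $\{0,1\}^d$. The $j$-th moment of $\sum_i\lambda_iw_i^2$ is convex and increasing in $\lambda$, so it is largest when $r$ entries equal one. Writing $(x)_j$ for the rising factorial, the moments of the Beta distribution give
$$
\iint t^{2j}\,d\mu_U\,d\mu_{U'}\le\frac{(1/2)_j}{(d/2)_j}\cdot\frac{(r/2)_j}{(d/2)_j}.
$$
Expand $(1-t^2)^{-d'/2}$ to get
$$
H\le\frac r{d^2}\sum_{j\ge0}\frac{(3/2)_j}{j!}\,\frac{(d'/2)_j\,(r/2+1)_j}{(d/2+1)_j^2}.
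$$
For $x\ge z\ge x'>0$, we have $xx'/z\le x+x'-z$. Applied factor by factor, this bounds the last fraction by $(\beta_1)_j/(\beta_2)_j$, where $\beta_1:=(d'+r-d)/2$ and $\beta_2:=d/2+1$. So, with $X\sim\operatorname{Beta}(\beta_1,\beta_2-\beta_1)$, the series is at most
$$
\mathbb E(1-X)^{-3/2}\le\mathbb E(1-X)^{-2}=\frac{(\beta_2-1)(\beta_2-2)}{(\beta_2-\beta_1-1)(\beta_2-\beta_1-2)} .
$$
Since $\beta_2-\beta_1=M/20+O(1)$, we obtain $H\le(25+o(1))/M$. Thus these pairs contribute at most $26/M$ to (5).

For close pairs, use $\kappa(y\mid U')\le1$. By rotation invariance, $\mathbb E[H1_{\rm close}\mid U]$ does not depend on $U$. So their contribution is at most
$$
2^m\,\mathbb E[H1_{\rm close}]\le2^m\,\|H\|_{3/2}\,\mathbb P(\text{close})^{1/3}.\tag{6}
$$
By Jensen's inequality and (F1),
$$
\mathbb EH^{3/2}\le c_M\int_{-1}^1(1-t^2)^{(M-3)/2-3d'/4}\,dt\le\sqrt M,
$$
because the exponent is positive. Write $U'=OU$, with $O$ uniform in $SO(M)$. Then $\operatorname{tr}(\Pi_U\Pi_{U'})^{1/2}=\|\Pi_UO\Pi_U\|_{HS}$ is 1-Lipschitz in $O$, and its mean is at most $d/\sqrt M\le\sqrt r-0.04\sqrt M$. By (F2), $\mathbb P(\text{close})\le e^{-c'M^2}$ for an absolute $c'>0$. So (6) is at most $1/M$ when $c$ is small enough. ∎

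### 4.2 Lower bound for forward formulas

*Proof of Theorem 1.* Use Lemma 4 with $K_1=U$ and $K_2=V$. Under the *typical law* $\mathbb P_0$, they are independent and uniform. Under the *planted law* $\mathbb P_1$, first draw $w\sim\mu$, then draw $U,V$ independently and uniformly among the subspaces containing $w$.

We first bound the Fisher information under $\mathbb P_0$. Let $\theta_1,\dots,\theta_d$ be the principal angles between $U$ and $V$. The eigenvalues of $P_1+P_2$ are $1\pm\cos\theta_i$, and $2$ with multiplicity $M-2d$. Hence
$$
\operatorname{tr}(P_1+P_2)^{-1}=\frac{M-2d}2+2d+2\sum_i\cot^2\theta_i .
$$
Represent $V$ as the column space of a standard Gaussian matrix, with a $d\times d$ part $G_1$ in $U$ and a $d'\times d$ part $G_2$ in $U^\perp$. Then $\sum_i\cot^2\theta_i=\operatorname{tr}[(G_2^TG_2)^{-1}G_1^TG_1]$. By the formula for the mean of an inverse Wishart matrix, this has mean $d^2/(d'-d-1)$. So $\mathbb E_0\operatorname{tr}(P_1+P_2)^{-1}=(5+o(1))M$, and (3) gives $\mathbb E_0\mathcal I\le11M$.

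Now take a valid forward formula. We may assume $\mathbb E_0|\nu|^2<\infty$. Let $y$ be its register at the end of block 1. For each $\omega$, let $\kappa(y\mid U)$ be the law of $y$ given $\omega$ and $U$, and define $a_y$ and $\Gamma$ from it.

The output is a function of $\mathcal V$, which consists of $\omega$, $y$, $V$, the data of block 2 and the tail noise. By Lemma 4(a),
$$
\mathbb P_1(d\mathcal V,dw)=\mathbb P_0(d\mathcal V)\,a_y(w)\,\mu_V(dw).
$$
Set $Z:=\xi+\eta$, which is also a function of $\mathcal V$. By Lemma 4(b),
$$
\mathbb E_1[(w\cdot\nu)(w\cdot\bar x_N)]=\mathbb E_0[\nu^T\Gamma Z].\tag{7}
$$
Lemma 5 holds for every $\omega$, the vector $\xi$ is a function of $\omega$, and $\eta$ is independent of $(\Gamma,\xi)$. Therefore
$$
\mathbb E_0|\Gamma Z|^2\le\big(\mathbb E|\xi|^2+v\big)\frac{27}M\le\frac{81\sigma^2}M .
$$
The same facts and $\operatorname{tr}\Gamma\le\sqrt M\|\Gamma\|_{HS}$ give $\mathbb E_0[|\nu||Z|\operatorname{tr}\Gamma]<\infty$, so (7) converges absolutely.

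On a planted system, $\Sigma_Nw=\varepsilon^2w$. By (1), for almost every such system,
$$
\mathbb E[(w\cdot\nu)(w\cdot\bar x_N)]\le-1+\frac\varepsilon{4\sigma}\le-\frac12 .
$$
Apply the Cauchy–Schwarz inequality to (7) to get $\mathbb E_0|\nu|^2\ge M/(324\sigma^2)$. Finally, $R\ge\mathbb E_0|\nu|^2/\mathbb E_0\mathcal I$. ∎

## 5. Many-sweeps results

With several sweeps, the message from one block depends on the other block, and Lemma 5 no longer applies. We use two pairs of blocks instead. Each pair hides a vector, and the blocks have a common direction exactly when the two vectors are orthogonal.

### 5.1 Four subspaces

In this section, let $d:=\lfloor(M+2)/4\rfloor$ and $D:=2d-1$, so $M-3\le2D\le M$. Given unit vectors $w_1,w_2\in\mathbb R^D$, draw $d$-dimensional subspaces $U_1,V_1\ni w_1$ and $U_2,V_2\ni w_2$ of $\mathbb R^D$, uniformly and independently. Under the typical law $\mathbb P_0$, the vectors $w_1,w_2$ are independent and uniform. Under the planted law $\mathbb P_1$, they are a uniform orthonormal pair.

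Apply Lemma 4 to these subspaces of $\mathbb R^D\times\mathbb R^D\subset\mathbb R^M$:
$$
\begin{aligned}
K_1&=\{(u,v):u+v\in U_1\},& K_2&=\{(u,v):u+v\in V_1\},\\
K_3&=\{(u,v):u\perp U_2\},& K_4&=\{(u,v):v\perp V_2\}.
\end{aligned}
$$
All norms of random variables in this section are taken under $\mathbb P_0$.

**Lemma 6** (size of the score). *Under $\mathbb P_1$, almost surely $\bigcap_jK_j\ne\{0\}$. Under $\mathbb P_0$, for $1/D\le\theta\le1/4$,*
$$
\big\|\sqrt{\mathcal I}\big\|_{1/(1-\theta)}\le M^{10}\sigma^{-2\theta}.
$$

*Proof.* Let $S_i$ be the addition map $U_i^\perp\times V_i^\perp\to w_i^\perp$. Both spaces have dimension $D-1$. Let $s_i\le1$ be its least singular value, and let $t:=w_1\cdot w_2$.

Choose uniform orthonormal bases of $U_i^\perp$ and $V_i^\perp$ as the columns of $S_i$. If $s_i\le x$, then some column is within $\sqrt D\,x$ of the span of the others. Given the others, a column is uniform on the unit sphere of a $d$-dimensional space, which contains a unit vector orthogonal to all the others. So (F1) and a union bound give
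$$
\mathbb P(s_i\le x)\le D^2x .\tag{8}
$$
By (F1), the same bound holds for $|t|$ under $\mathbb P_0$.

In particular, $S_2$ is almost surely onto. If $w_1\perp w_2$, then $w_1=u+v$ with $u\perp U_2$ and $v\perp V_2$, and $(u,v)$ lies in every $K_j$. This proves the first claim.

Next, take a unit vector $z=(u,v)$, and set $e^2:=\sum_j|P_jz|^2$. Let $z'=(u',v')$ be its projection onto $K_3\cap K_4$, and let $g:=u'+v'$. Then
$$
|z-z'|\le e,\qquad |g-(u+v)|\le\sqrt2\,e,\qquad |g|\ge s_2|z'|.
$$
Since $S_1S_1^T=\Pi_{U_1^\perp}+\Pi_{V_1^\perp}$,
$$
2e^2\ge|\Pi_{U_1^\perp}(u+v)|^2+|\Pi_{V_1^\perp}(u+v)|^2\ge s_1^2\operatorname{dist}(u+v,\mathbb Rw_1)^2 .
$$
Since $g\perp w_2$, it follows that
$$
|t||g|\le\operatorname{dist}(g,\mathbb Rw_1)\le2\sqrt2\,e/s_1 .
$$
Hence $1\le|z'|+e\le4e/(s_1s_2|t|)$. On the remaining $M-2D$ coordinates, $\sum_jP_j=4I$. So $\sum_jP_j\succeq(s_1s_2t/4)^2I$, and (3) gives
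$$
\sqrt{\mathcal I}\le\sqrt{2M}\,\min\Big(\frac4{s_1s_2|t|},\frac1\sigma\Big)\le\sqrt{2M}\,\Big(\frac4{s_1s_2|t|}\Big)^{1-2\theta}\sigma^{-2\theta}.
$$
Under $\mathbb P_0$, the variables $s_1,s_2,|t|$ are independent, by rotation invariance. Let $\beta:=(1-2\theta)/(1-\theta)\le1-1/D$. By (8), each of them has moment of order $-\beta$ at most $D^{2\beta}/(1-\beta)\le D^3$. So the required norm is at most $4\sqrt{2M}\,D^9\sigma^{-2\theta}\le M^{10}\sigma^{-2\theta}$. ∎

### 5.2 What many messages reveal

**Lemma 7** (many-messages bound). *Let $\theta:=22p/D\le1/4$. The output of any formula with $p$ sweeps and $m$ bits satisfies*
$$
\mathbb E_1|\nu|\le2^{200p^2m/D^2}\,\|\nu\|_{1/(1-\theta)} .
$$

*Proof.* Fix $\omega$ and the tail noise, whose law is the same under $\mathbb P_0$ and $\mathbb P_1$. Record the register whenever it passes between two of the five parts of the system, including the jumps between sweeps and to the output. This gives at most $5p$ messages, whose senders are fixed in advance. The output is a function of these messages.

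Let $y$ list the first $r$ messages. The tail is now deterministic, and we discard lists that disagree with it. Let $\kappa_j$ be the probability, given its subspace, that block $j$ sends its own messages in $y$ when it is fed the others. By Lemma 4(a), the probability of $y$ given the subspaces is $\kappa_1(U_1)\kappa_2(V_1)\kappa_3(U_2)\kappa_4(V_2)$. Define
$$
\phi_j(w):=\mathbb E[\kappa_j(U)\mid w\in U],\qquad \bar\phi_j:=\int\phi_j\,d\mu,\qquad a_j:=\phi_j/\bar\phi_j ,
$$
ignoring lists with some $\bar\phi_j=0$. These all depend on $y$. Under both laws,
$$
\mathbb P(y\mid w_1,w_2)=\phi_1(w_1)\,\phi_2(w_1)\,\phi_3(w_2)\,\phi_4(w_2).\tag{9}
$$

*Step 1: one block.* Use Hölder's inequality, (F3), $0\le\kappa_1\le1$ and $D/d\le2$:
$$
\int\phi_1^2\,d\mu=\mathbb E\Big[\kappa_1(U)\int\phi_1\,d\mu_U\Big]\le\bar\phi_1^{\,1-1/D}\,\|\phi_1\|_{L^2(\mu)} .
$$
Hence $\int a_1^2\,d\mu\le\bar\phi_1^{-2/D}$.

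Let $Q(y):=\bar\phi_1\bar\phi_2\int\phi_3\phi_4\,d\mu$. This is the law that $y$ would have if $U_1,V_1$ were independent and uniform, and $Q(y)\le\bar\phi_1$. By (9), $\mathbb P_0(y,dw_1)=Q(y)\,a_1a_2\,\mu(dw_1)$. There are at most $2^{5pm}$ lists, so
$$
\mathbb E_0\,\frac{a_1(w_1)}{a_2(w_1)}\le\sum_yQ(y)\int a_1^2\,d\mu\le\sum_yQ(y)^{1-2/D}\le2^{10pm/D}=:\Lambda .\tag{10}
$$
The same bound holds for $a_2/a_1$.

*Step 2: one pair of blocks.* Write $a_j^{(r)}$ for $a_j(w_1)$ after $r$ messages. We claim that
$$
\|a_j^{(r)}\|_{1/r}\le\Lambda^r,\qquad j=1,2.
$$
For $r=0$, both variables equal one. If block 1 does not send message $r$, then $a_1^{(r)}=a_1^{(r-1)}$, and its bound persists. If it does, then $a_2^{(r)}=a_2^{(r-1)}$, and (10) gives
$$
\|a_1^{(r)}\|_{1/r}\le\big\|a_1^{(r)}/a_2^{(r)}\big\|_1\,\|a_2^{(r-1)}\|_{1/(r-1)}\le\Lambda^r .
$$
Block 2 is symmetric, so the claim follows by induction.

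From now on, $y$ is the full list. By (9), $w_1$ and $w_2$ are independent given $y$ under $\mathbb P_0$. Let $\rho_1,\rho_2$ be their conditional densities. Then $\rho_1=a_1a_2/W$, where $W:=\int a_1a_2\,d\mu$ and $\mathbb E_0[1/W]\le\sum_yQ(y)=1$. Hölder's inequality, with $11p=5p+5p+p$, gives
$$
\|\rho_1(w_1)\|_{1/(11p)}\le\Lambda^{10p}.\tag{11}
$$
The same argument for blocks 3 and 4 gives this bound for $\rho_2(w_2)$.

*Step 3: the two pairs.* Each $w_i$ is uniform under both laws, so (9) shows that $\mathbb P_0(y)=0$ implies $\mathbb P_1(y)=0$. By (9), Hölder's inequality, and (F3) with $k=D-1$,
$$
L(y):=\frac{\mathbb P_1(y)}{\mathbb P_0(y)}=\int\rho_1(w)\Big(\int\rho_2\,d\mu_{w^\perp}\Big)\mu(dw)\le X_1X_2,
$$
where $X_i:=\|\rho_i\|_{L^{D/(D-1)}(\mu)}$. Since $11p\le D-1$,
$$
X_i^D=\big(\mathbb E_0[\rho_i(w_i)^{1/(D-1)}\mid y]\big)^{D-1}\le\big(\mathbb E_0[\rho_i(w_i)^{1/(11p)}\mid y]\big)^{11p}.
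$$
So (11) gives $\|X_i\|_{D/(11p)}\le\Lambda^{10p/D}$, and therefore
$$
\|L\|_{1/\theta}\le\Lambda^{20p/D}=2^{200p^2m/D^2}.
$$
This bound is uniform in $\omega$ and the tail noise, so it still holds after averaging over them. Apply Hölder's inequality to $\mathbb E_1|\nu|=\mathbb E_0[L|\nu|]$. ∎

### 5.3 Lower bound for many sweeps

*Proof of Theorem 2.* For $p\le cM$, the number $\theta=22p/D$ lies in $[1/D,1/4]$. On a planted system, Lemma 6 and (3) show that $\Sigma_N$ has the eigenvalue $\varepsilon^2\le2\sigma^2$. So by (1),
$$
\mathbb E|\nu|\ge\mathbb E|\nabla\log h_N(x_N)|-\frac1{4\sigma}\ge\frac1{\sqrt\pi\,\sigma}-\frac1{4\sigma}\ge\frac{0.3}\sigma .
$$
On every system, $\mathbb E|\nu|^2\le R\,\mathcal I$. Since $1/(1-\theta)\le2$, this gives $\|\nu\|_{1/(1-\theta)}\le\sqrt R\,\|\sqrt{\mathcal I}\|_{1/(1-\theta)}$. By Lemmas 6 and 7,
$$
\frac{0.3}\sigma\le2^{200p^2m/D^2}\sqrt R\;M^{10}\sigma^{-44p/D}.
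$$
Square and rearrange, using $D\ge M/3$. ∎

**Corollary 8** (memory needed to improve the exponent). *There are absolute constants $c_1,C_1>0$ such that, for $M\ge C_1$ and any valid formula with $p\le c_1M$ sweeps:*

*(a) If $\sigma\le M^{-C_1}$ and $R\le1/\sigma$, then $m\ge c_1p^{-2}M^2\log(1/\sigma)$. So for fixed $p$ and such $\sigma$, the least memory giving $R\le2$ is $\Theta(M^2\log(1/\sigma))$.*

*(b) If the register holds $k\ge1$ vectors or covectors, with $B\log_2(M/\sigma)$ bits per entry and $B\ge1$, then*
$$
R\ge M^{-C_1}\,\sigma^{-2}\,(\sigma/M)^{C_1Bp^2k/M}.
$$

*Proof.* Let $C$ be the constant in Theorem 2. For (a), choose $c_1,C_1$ so that $Cp/M\le1/4$ and $M^C\le\sigma^{-1/4}$. Then $2^{Cp^2m/M^2}\ge\sigma^{-1/2}$. Proposition 3(b) gives the matching upper bound. For (b), substitute $m=BkM\log_2(M/\sigma)$ into Theorem 2. ∎

## 6. Continuous-time results

### 6.1 Lower bounds for SDEs

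Consider the class of SDEs
$$
dx_t=(A_tx_t+F_t)\,dt+\sigma\,dB_t,\qquad x_0\sim\mathcal N(0,\sigma^2I),\qquad T\le17\log(M/\sigma),
$$
with piecewise constant coefficients, $A_t$ symmetric, $\|A_t\|\le1$ and $\operatorname{Cov}(x_T)\preceq30I$. In Definition 1, a step is now an interval between switching times, on which the formula reads the coefficients and the whole path. Validity and overhead are defined as before.

**Theorem 9** (continuous time). *Theorems 1 and 2 hold for this class. The divergence-kernel formula with $\alpha\equiv2$ is exact on it, and has $R\le60\sigma^{-2}$.*

*Proof.* Set $\ell:=\log(M/\sigma)$ and $\tau:=\ell+\log(1/\sigma)$. Block $j$ has $A_t=-P_j$ for time $\tau$, then $A_t=P_j$ for time $\tau$, with $F_t=F^{(j)}/(2\tau)$ throughout. The tail has $A_t=-I$ for time $\ell$. The proof of Lemma 4 applies with $e^{-\ell}$ in place of $2^{-\ell}$, and
$$
v_0=2\tau\sigma^2,\qquad v_1=(e^{2\tau}-1)\sigma^2,\qquad v=\tfrac12(1-e^{-2\ell})\sigma^2 .
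$$
Sections 4 and 5 use the dynamics only through that lemma, so both theorems follow.

The covector process of [1] is $d\nu=-(A_t+2I)\nu\,dt-2\sigma^{-1}dB$, with $\nu_0=-x_0/\sigma^2$. The matrix $G_t:=\mathbb E[\nu_t\bar x_t^T]$ solves $G'=-(A_t+2I)G+GA_t-2I$ with $G_0=-I$. So $G_t=-I$, and the formula is exact by joint Gaussianity. Finally, $\frac d{dt}\mathbb E|\nu|^2\le-2\mathbb E|\nu|^2+4M/\sigma^2$, so $\mathbb E|\nu_T|^2\le2M/\sigma^2$. ∎

### 6.2 Scope and shortcomings

Our examples have time-dependent coefficients, as in [2], whereas [1] is written for autonomous systems. The bounds carry over to any larger class containing our examples, including classes with nonlinear drift or multiplicative noise.

The proofs use validity on the planted systems. So they concern general-purpose formulas, and say nothing about a formula that is valid only under a lower bound on $\Sigma_N$. They count the peak size of the register, including whatever is used to compute a schedule. They concern scores only, and do not limit formulas for the linear response of a smooth observable.

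Theorem 2 loses a power of $M$, so it is informative only when $\sigma$ is polynomially small in $M$. We do not know whether this loss can be removed for fixed $p$, or whether $p^2m$ can be replaced by $pm$.
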